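\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\begin{document}

\title{Ricochet Robots is PSPACE-complete on Monotone Boards\\ and Easy on 2-Connected Convex Boards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relocation in Ricochet Robots is known to be PSPACE-complete on connected boards. In this paper, we ask how far down the hierarchy of board shapes (connected, simple, monotone, convex) this hardness extends. The problem stays PSPACE-complete on monotone boards, and on simple boards that are 2-connected, meaning that no single cell disconnects them. On 2-connected convex boards it can be solved in polynomial time. The reason is an all-or-nothing law: on such a board, with at least four robots and an empty cell, either no robot can ever block another, or every robot can be brought to every cell.
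\end{abstract}

\section{Introduction}

In Ricochet Robots, a move picks one robot on a grid and slides it until it hits a wall or another robot. The relocation problem asks whether a given robot can be made to stop on a given cell. Hartline and Libeskind-Hadas~\cite{HL} proved this PSPACE-complete, and Balanza-Martinez, Cantu, Schweller and Wylie~\cite{BCSW} gave a simpler proof. Hesterberg and Kopinsky~\cite{HK} studied its parameterized complexity. Engels and Kamphans~\cite{EK} asked how many robots it takes to reach every cell, and observed that three suffice in an empty rectangle.

The authors of~\cite{BCSW} treat the game as a tilt model, and note that their boards are \emph{connected}, the top level of a hierarchy of board shapes introduced for global signals~\cite{FullTilt,Sequel}. For global signals, Fekete, Friemel, Reinhardt and Scheffer~\cite{FFRS} recently proved occupancy and reconfiguration PSPACE-complete one level down, on simple boards. Their reduction relies on all particles receiving the same moves. For individually controlled robots we know of no earlier hardness result below the top level. So we ask: how plain can the board be before the game stops being hard?

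We prove that relocation is PSPACE-complete on monotone boards and on 2-connected simple boards (Theorem~\ref{thm:hard}). On a 2-connected convex board with at least four robots and an empty cell, we prove that if any two robots can interact, then any robot can reach any cell, however sparse or crowded the board is (Theorem~\ref{thm:convex}). This puts relocation on 2-connected convex boards in P. The main tool is that four robots in a $2\times2$ square can walk in unit steps without the help of nearby walls (Theorem~\ref{thm:square}). Table~\ref{tab:overview} lists the results and the two cases we leave open.

Theorem~\ref{thm:square} has relatives in other models: Wilson's theorem on sliding puzzles~\cite{Wilson}, the use of covers by $2\times2$ squares in parallel motion planning~\cite{Dense}, and the constant-size helper teams of modular robotics~\cite{Musketeers}.

\begin{table}[h]
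\centering
\def\arraystretch{1.2}
\begin{tabular}{|c|c|c|}\hline
\textbf{Geometry} & \textbf{All boards} & \textbf{2-connected boards}\\ \hline
Connected & PSPACE-complete \cite{HL,BCSW} & PSPACE-complete, Thm.~\ref{thm:hard}\\ \hline
Simple & PSPACE-complete, Thm.~\ref{thm:hard} & PSPACE-complete, Thm.~\ref{thm:hard}\\ \hline
Monotone & PSPACE-complete, Thm.~\ref{thm:hard} & open\\ \hline
Convex & open & P, Cor.~\ref{cor:P}\\ \hline
\end{tabular}
\caption{Relocation of individually controlled $1\times1$ robots, by board geometry.}\label{tab:overview}
\end{table}

\section{Model Preliminaries}

\para{Board} We identify a board with its finite, edge-connected set of open locations, called \emph{cells}. All other locations are blocked. Following~\cite{FullTilt}, a board is \emph{simple} if it has no holes, and \emph{monotone} if, possibly after a quarter turn, the cells with any given $x$-coordinate are consecutive. It is \emph{convex} if this holds for both coordinates.

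\para{Lines and Squares} A \emph{line} is a maximal horizontal or vertical run of cells, that is, a \emph{row} or a \emph{column}. A line \emph{ends on} the perpendicular lines through its end cells. A \emph{corner} is a cell that is an end of both of its lines. A \emph{square} is a $2\times2$ set of cells, and two squares are \emph{adjacent} if they share two cells.

\para{2-Connected Boards} A board is \emph{2-connected} if it has at least three cells and stays connected when any one is deleted. In a 2-connected plane graph, every edge borders a bounded face, and the bounded faces are connected through shared edges. On a simple board the bounded faces of the adjacency graph are the squares. Hence on a 2-connected simple board, any two adjacent cells lie in a square, and any two squares are joined by a chain of adjacent squares. Conversely, a board covered by squares joined in this way is 2-connected.

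\para{Tilts and Routes} A \emph{configuration} places labeled robots on distinct cells. For $d\in\{N,E,S,W\}$, the \emph{tilt} $d(r)$ moves robot $r$ as far as it can go in direction $d$, possibly not at all. A \emph{route} is the walk traced by a sequence of tilts of a robot that is alone on the board; each tilt gives one \emph{leg}. If several robots stand on a route, the last of them can follow the rest of it unobstructed.

\para{Problems} \emph{Relocation} asks whether tilts can bring a given robot to a given cell. \emph{Reconfiguration} asks whether they can produce a given configuration. Both are in PSPACE by Savitch's theorem.

\para{Self-Closing Doors} A \emph{directed self-closing door} has an opening port, an entrance and an exit, and is either open or closed. An agent at the opening port may open it. An agent at the entrance of an open door may pass to the exit, which closes the door. In a \emph{planar door system}, the terminals of the doors are attached to locations, and the incidence graph of doors and locations is planar. Ani et al.~\cite{Doors} proved that it is PSPACE-complete to decide whether the agent can get from one given location to another in such a system.

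\section{Complexity on Monotone and Simple Boards}

We first turn a door system into a planar network of tokens, and then turn a drawing of that network into a board.

\subsection{Network Framework}

A \emph{network} is a plane multigraph with tokens on its edges and three kinds of nodes.
\begin{itemize}
\item An \emph{end} has degree one.
\item A \emph{fork} has a \emph{stem} edge and two other edges. A token on any of the three may move to either edge other than the stem.
\item A \emph{test} has a \emph{guard}, an \emph{entry} and an \emph{exit} edge. A token may move from the entry to the exit while another token is on the guard.
\end{itemize}
Each edge is \emph{owned} by one token, and each token starts on an edge it owns. The edges of a fork have the same owner. The entry and exit of a test have the same owner, and its guard has a different one.

\begin{lemma}\label{lem:network}
It is PSPACE-hard to decide whether a given token of a network can reach a given edge.
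\end{lemma}
\begin{proof}
A \emph{ring} is an oriented cycle of forks whose stems are the incoming cycle edges. Its remaining edges are \emph{spokes}, and a token moves freely among the spokes. A fork with one non-stem edge leading to an end is a one-way passage.

Replace each location of a planar door system by a ring owned by an agent token. Give each door its own token and two rings, Open and Closed. A one-way passage leads from Open to Closed. A test leads from Closed to Open, guarded by a spoke of the opening port's location. From the entrance to the exit the agent passes two tests, the first guarded by a spoke of Open and the second by a spoke of Closed. This is planar: the two connections between Open and Closed form a cycle, the agent's path runs beside the one-way passage, and the opening port attaches on the other side.

Start each door token on the ring that matches the door's state. The tokens can imitate any play of the door system. Conversely, the agent enters a door only while its token is on Open, and leaves only after that token has moved to Closed. The token returns to Open only while the agent is at the opening port. A token that moves to Closed early only takes options away from the agent.
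\end{proof}

\subsection{Relocation is PSPACE-Complete}

\subsubsection{Board Layout}

Draw the network with polygonal edges and with nodes at distinct $x$-coordinates. Pass an $x$-monotone polygonal curve through the nodes and straighten it into the $x$-axis. By redrawing a small disk around each node, we may assume that every end and fork lies above the axis, with its edges dropping straight across the axis and any stem in the middle. Call the crossings with the axis \emph{points}. The pieces of the drawing above the axis partition the points into \emph{upper blocks}, and the pieces below partition them into \emph{lower blocks}.

In the disk of a test we draw eight consecutive points $e<g<s<w<q<x<e'<w'$ with the blocks
\[
\text{upper: } \{e,e'\},\ \{g,x\},\ \{s,q\},\ \{w\},\ \{w'\};\qquad
\text{lower: } \{w,w'\},\ \{q,x\},\ \{e'\}.
\]
The exit, guard and entry edges continue downward from $e$, $g$ and $s$. If these edges have the other cyclic order, we use the mirror image. There are polynomially many points, and both partitions are noncrossing.

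Place the points at $6,12,18,\dots$, and let the \emph{span} of a block be the interval from its first point to its last. Let $u(p)$ be one plus the number of upper spans containing $p$, and define $d(p)$ in the same way from the lower spans. For each integer $p$ from $0$ to six past the last point, the board has a column from height $-d(p)$ to height $u(p)$.

Since the blocks do not cross, $u$ has the same value at all points of an upper block, is at least that value on its span, and is smaller just outside the span. So each block has its own row, which covers exactly its span. The same holds below the axis. The column of a point ends on the rows of its two blocks, and the row of a block ends on the columns of its first and last points. A lone robot can therefore travel both ways along an edge of the network, and it obeys exactly the rule for forks.

For each token we put a robot at an end of a column of its edge. The robot owns the lines that come from the token's edges, ends and forks.

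\subsubsection{Test Gadget}

At a test, let $G$ own the guard and let $T$ own the entry and exit. Put $a=u(x)$ and $b=d(x)$, so $a,b\ge3$. Extend column $x$ up to $H=a+5$ and down to $L=-b-5$, and call it the \emph{shaft} (Figure~\ref{fig:shaft}). The board is still monotone. Four rows through the shaft matter:
\begin{center}
\begin{tabular}{|c|c|c|c|}\hline
\textbf{Block} & \textbf{Height} & \textbf{Owner} & \textbf{Ends on the shaft}\\ \hline
$\{g,x\}$ & $a$ & $G$ & yes\\
$\{e,e'\}$ & $a-1$ & $T$ & no\\
$\{w,w'\}$ & $-b+1$ & $G$ & no\\
$\{q,x\}$ & $-b$ & $T$ & yes\\ \hline
\end{tabular}
\end{center}
Robot $G$ also owns columns $w,w'$ and their singleton rows. Robot $T$ owns the other new lines, except for the shaft, which is shared. To pass the test, $G$ stands at $(x,a)$ while $T$ goes to $(x,-b)$, tilts north to height $a-1$, and tilts to column $e$. Then $G$ returns to column $g$.

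\begin{figure}[t]
\centering
\begin{minipage}{0.45\textwidth}
\begin{verbatim}
H      ###.###      #.....#
H-1    ###.###      #.....#
       ###.###      ##...##
       ###.###      ##...##
a+1    ###.###      ##...##
a      ...G###      ...G###
a-1    ...T...      ...T...
\end{verbatim}
\end{minipage}
\caption{The top of a shaft as $T$ passes, on the monotone board (left) and on the 2-connected board (right). Blocked locations are marked \#.}\label{fig:shaft}
\end{figure}

\begin{lemma}\label{lem:regular}
In every reachable configuration, each robot stands at an end of a column it owns, or on a shaft at which it is $G$ or $T$. The heights on each occupied shaft are as in one of these cases:
\[
\begin{array}{lll}
\text{one robot:} & T\in\{L,-b,a-1,a+1,H\}\ \text{ or} & G\in\{L,-b-1,-b+1,a,H\};\\
T\text{ below }G\text{:} & T\in\{L,-b,a-1,H-1\}, & G\in\{L+1,-b+1,a,H\};\\
G\text{ below }T\text{:} & T\in\{L+1,-b,a+1,H\}, & G\in\{L,-b-1,a,H-1\}.
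\end{array}
\]
\end{lemma}
\begin{proof}
We use induction on the tilts. In such a configuration no robot lies on a line owned by another, so on its own lines each robot moves as if alone. Thus $G$ enters the shaft only at height $a$, and $T$ only at $-b$. An entry turns the first case into the second or third. A robot can leave the shaft only from a height in $[-b,a]$, and this turns the second or third case into the first. Vertical tilts preserve each case: with two robots, the upper robot's list is the lower robot's list plus one, and they contain $H$ and $L$ respectively.
\end{proof}

\begin{lemma}\label{lem:sim}
A robot can reach the column ends of an edge if and only if its token can reach that edge.
\end{lemma}
\begin{proof}
We have seen how to carry out each token move. For the converse, regard the token of $G$ as staying on the guard while $G$ is in the gadget. Regard the token of $T$ as passing to the exit when $T$ first stops at height $a-1$. By Lemma~\ref{lem:regular}, $G$ is then at height $a$, so this token move is legal.

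It remains to see that $T$ cannot go back along the shaft to height $-b$. It could stop there only against $G$ at $-b\pm1$. But $G$ is now at $a$, and can stop at $-b\pm1$ only against $T$ at $-b$.
\end{proof}

\subsubsection{Chimney Gadget}

Two changes make the board 2-connected. First, for each singleton block $\{p\}$, widen its row by one cell, toward the inside of the other block containing $p$. The column through the new cell ends on the same rows as column $p$. We give it the same owner, and the analysis is unchanged.

Second, at each shaft add the \emph{chimney cells}
\[
(x\pm1,y)\ \text{ for } y\in[L,-b-1]\cup[a+1,H],\qquad (x\pm2,y)\ \text{ for } y\in\{L,L+1,H-1,H\}.
\]
The locations $(x+1,a)$ and $(x+1,-b)$ stay blocked. The board is now covered by squares joined by chains, so it is 2-connected. It is simple, because the blocked locations beside a chimney reach the outside along $x\pm3$.

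\begin{lemma}\label{lem:chimney}
Lemma~\ref{lem:sim} also holds on the modified board.
\end{lemma}
\begin{proof}
The \emph{side lines} of a test are column $x-1$, the two new columns at $x+1$, and the three-cell rows at heights $a+1$ and $-b-1$. We add three claims to the induction of Lemma~\ref{lem:regular}.
\begin{enumerate}
\item[(i)] At most one of $G,T$ stands on a side line.
\item[(ii)] Once one of them has stood on a chimney cell, at least one of them always does.
\item[(iii)] In the chimneys and on the shaft, the only heights outside $[-b,a]$ at which they stop are $L$, $L+1$, $-b-1$, $a+1$, $H-1$ and $H$.
\end{enumerate}
By (iii), the only lines in use that end on side lines are themselves side lines. So a robot gets onto the side lines only by stopping against the other robot. That robot is then on the shaft at height $a$ or $-b$, or at abscissa $x$ or $x\pm2$ in a five-cell row. These cells are on no side line, which preserves (i). In particular, nobody stops partway along column $x-1$.

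A robot can therefore leave the chimney cells only by stopping on the shaft against the other robot, which is then on a chimney cell. This preserves (ii). Until a chimney cell is used, the heights on the shaft are those of Lemma~\ref{lem:regular}. Afterwards the shaft holds at most one robot, so tilts along it end at $L$ or $H$. Together with (i), this preserves (iii).

Hence a robot that has stood on a chimney cell never again stops at a height in $[-b,a]$. It stays in this gadget, it obstructs no owned line, and $T$ never again arrives at height $a-1$ on this shaft. We regard the trapped robot's token as frozen, and the rest of the argument is unchanged.
\end{proof}

The theorem follows from Lemmas~\ref{lem:network}, \ref{lem:sim} and~\ref{lem:chimney}.

\begin{theorem}\label{thm:hard}
Relocation in Ricochet Robots is PSPACE-complete on monotone boards, even when one row meets every column. It is also PSPACE-complete on 2-connected simple boards.
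\end{theorem}

After a successful imitation of the door system, each door robot can go to a prescribed column end of its Closed ring. So we may prescribe the whole final configuration.

\begin{corollary}
Reconfiguration is PSPACE-complete on the same two classes of boards.
\end{corollary}

\section{Four Robots in a Square}

A square is \emph{full} if all its cells are occupied. A location is \emph{closed} if it is blocked or occupied. Each cell of a square has two neighbors outside the square, and the cell is \emph{exposed} if neither is closed. We number a $2\times3$ rectangle of cells, in any orientation, as
\[
\begin{matrix}1&2&3\\4&5&6\end{matrix}
\qquad\text{with } Q=\{1,2,4,5\}\text{ and } Q'=\{2,3,5,6\}.
\]
In a tilt sequence, each robot is named by the cell on which it began the sequence. The next four lemmas move only the robots they mention.

\begin{lemma}\label{lem:pinwheel}
If a full square has an exposed cell and a closed outside neighbor, its four robots can be permuted cyclically.
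\end{lemma}
\begin{proof}
Name the cells $q_0,\dots,q_3$ cyclically, with $q_0$ exposed. Choose the orientation so that, for some $j$, the location just beyond $q_j$ as seen from $q_{j-1}$ is closed. The robot $r_i$ from $q_i$ moves only along the line through $q_i$ and $q_{i+1}$. Call the direction from $q_i$ to $q_{i+1}$ forward.

Tilt $r_0$ backward, out of the square. Then tilt $r_3,r_2,r_1,r_0$ forward. Since $q_0$ is exposed, $r_3$ passes through it and does not obstruct $r_0$. Now each $r_i$ is on or beyond $q_{i+1}$, and $r_{j-1}$ is exactly on $q_j$. Tilt $r_j,r_{j+1},r_{j+2}$ backward. Each stops on its new cell against the previous robot.
\end{proof}

\begin{lemma}\label{lem:walk}
If $Q$ is full and cells $3$ and $6$ are empty, the four robots can be moved onto $Q'$.
\end{lemma}
\begin{proof}
If neither the location above $2$ nor the one below $5$ is closed, use
\[
\langle S(5),E(4),N(5),W(4),N(2),E(1),S(2),W(1)\rangle .
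\]
Otherwise we may assume that the location above $2$ is closed, and use
\begin{equation}\label{eq:walk}
\langle E(2),N(5),W(2),E(4),S(5),E(1),N(5),W(4)\rangle .
\end{equation}
This sends $1,2,4,5$ to $2,3,6,5$.
\end{proof}

\begin{lemma}\label{lem:corner}
If $Q$ is full and contains a corner, and cells $3$ and $6$ are empty, then any robot of $Q$ can be moved to any cell of $Q$, leaving $Q$ full.
\end{lemma}
\begin{proof}
We may assume that the corner is $4$. By Lemma~\ref{lem:pinwheel} we may also assume that no cell is exposed, so the locations above $2$ and below $5$ are closed. Sequence~\eqref{eq:walk}, followed by its image under a half turn, gives the permutation $(1\,2)(4\,5)$. The sequence
\[
\langle E(2),N(5),E(4),S(1),W(4),W(5),N(4),E(5),S(4),W(2)\rangle
\]
gives $(1\,4\,5)$. Together they act transitively on $Q$.
\end{proof}

\begin{lemma}\label{lem:five}
Suppose the rectangle holds exactly five robots, one of which is $r$. Then they can be rearranged within it so that the vacancy is any one of $1,3,4,6$ and $r$ is on any other cell.
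\end{lemma}
\begin{proof}
If the vacancy is $5$, then $\langle S(2),E(1),N(2)\rangle$ moves it to $1$. So by symmetry assume that it is $6$. We have two moves:
\begin{align*}
M&=\langle E(5),S(2),E(1),N(2),W(5)\rangle, &&\text{which shifts } 1\to2\to5\to6,\\
M'&=\langle E(5),S(2),W(3),N(2),W(5)\rangle, &&\text{which shifts } 3\to2\to5\to6.
\end{align*}
Each is undone by a symmetric copy of itself, and their copies take the vacancy to any of $1,3,4,6$.

With the vacancy at $6$, we can also permute $Q$ so that $1,2,4$ lie in one cycle. If $5$ is exposed, use Lemma~\ref{lem:pinwheel}. Otherwise the location below $5$ is closed, and
\[
\langle E(5),S(2),E(1),N(4),W(2),S(1),E(2),S(4),N(1),W(5),S(1)\rangle
\]
gives $(1\,2\,4)$.

So with the vacancy at $6$, the positions $1,2,4$ of $r$ are mutually reachable. By a half turn, so are $6,5,3$ with the vacancy at $1$. Since $M$ sends $5,2,3$ to $6,5,3$, the positions $5,2,3$ are mutually reachable with the vacancy at $6$. Hence all five positions are, and by symmetry the same holds for the vacancies $1,3,4$.
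\end{proof}

\begin{theorem}\label{thm:square}
On a 2-connected simple board with a full square and an empty cell, any robot can be brought to any cell.
\end{theorem}
\begin{proof}
Fix a robot $r$. Call a square \emph{ready} if there is a set $X$ of cells containing it such that, for each cell $q$ of the square, some reachable configuration occupies exactly $X$ and has $r$ on $q$. It suffices to show that every square is ready.

Suppose a reachable configuration has at least five robots, including $r$, in a $2\times3$ rectangle. We claim that both squares of the rectangle are ready. With five robots this is Lemma~\ref{lem:five}. With six, take a shortest path of cells from the rectangle to an empty cell that avoids $r$; it exists by 2-connectivity. Tilt each robot on the path toward the next cell, starting from the far end. This leaves exactly five robots in the rectangle, and proves the claim.

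Now let $Q$ be ready and let $Q'$ be adjacent to it. If $X$ meets $Q'\setminus Q$, then $Q'$ is ready by the claim. Otherwise Lemma~\ref{lem:walk} applies one fixed bijection $Q\to Q'$ to all four configurations, so again $Q'$ is ready.

It remains to find one ready square. By Lemmas~\ref{lem:walk} and~\ref{lem:five}, we can fill the squares of any chain in turn, starting from the full one, and each step moves only robots in its own rectangle. If there are just four robots, walk to a corner and use Lemma~\ref{lem:corner}. If $r$ is outside the full square, walk toward $r$ until the next rectangle contains it. Otherwise walk toward a fifth robot until the next rectangle contains one. In the last two cases the claim applies.
\end{proof}

\section{Complexity on 2-Connected Convex Boards}

Throughout this section the board is convex and 2-connected, so every line has at least two cells. Since consecutive rows overlap, the columns that reach above any given height form an interval. We show that one pair of interacting robots can collect others until a square is full.

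\subsection{Sink Framework}

Draw an arc from each line to the two lines it ends on. This digraph describes the motion of a lone robot; compare the tilt automata of~\cite{Automata}. A \emph{sink} is a strongly connected component that no arc leaves. A line \emph{drains} to every line and sink that it reaches in the digraph, including itself. A robot drains wherever one of its two lines does. A corner \emph{of} a sink is a corner whose lines belong to that sink.

\begin{lemma}\label{lem:top}
Both ends of the highest row $\rho$ of a sink are corners, and all cells above $\rho$ lie in columns strictly between them. Every sink has at least four corners.
\end{lemma}
\begin{proof}
The two columns that $\rho$ ends on belong to the sink, so their tops are on rows of the sink, and hence on $\rho$. If any columns reach higher, they form an interval that meets $\rho$ and omits these two. The lowest row of the sink gives two more corners.
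\end{proof}

Let $U$ be a nonempty union of sinks. A \emph{strip} is a maximal run of consecutive parallel lines outside $U$. A strip that lies beyond all parallel lines of $U$ is a \emph{cap} of $U$. There is at most one cap in each of the four directions.

\begin{lemma}\label{lem:caps}
Every line outside $U$ and its caps is crossed by a line of $U$. A sink $K$ outside $U$ contains lines of either no cap or exactly two caps. If a line in a cap drains to $K$, then $K$ contains a line of that cap.
\end{lemma}
\begin{proof}
Suppose a row $y$ lies above a row of a sink $K'\subseteq U$ and below a row $y'$ of $U$. If $K'$ also has a row above $y$, then a column of $K'$ crosses $y$, because $K'$ is connected. Otherwise, by Lemma~\ref{lem:top}, a column that $y'$ ends on meets the highest row of $K'$, and so crosses $y$.

Join two strips if a line of one ends on a line of the other. We claim that every strip has at most two neighbors. Consider a strip $R$ of rows.

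Suppose a column $x$ of $U$ lay strictly between the right ends of two rows of $R$. Go from the row that stops short of $x$ toward the other. The first row reaching as far as $x$ overlaps its predecessor, so column $x$ ends on it. That row would be in $U$, a contradiction. So the right ends of the rows of $R$ meet at most one strip of columns, and likewise the left ends.

Next suppose a column $m\notin U$ has, say, its top on a row $y\in R$. The row above $y$, if any, is an interval missing $m$. So on one side of $m$, all columns up to the end of $y$ have their tops on $y$. None of them is in $U$, so $m$ shares a strip with a column that $y$ ends on. This proves the claim.

A cap has at most one neighbor, because the perpendicular lines meeting it form an interval and none of them is in $U$.

Now take a strip containing a line $\ell$ of $K$. If it is not a cap, then a line of $U$ crosses $\ell$, so the two lines that $\ell$ ends on lie in different strips. The strip then has two neighbors, and both contain lines of $K$. If it is a cap, its one neighbor contains a line of $K$. So the strips that meet $K$ form a whole component, which is a cycle without caps or a path between two caps. Finally, a directed path to $K$ avoids $U$, so it stays in this component.
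\end{proof}

When there are at least two sinks, call a sink \emph{outer} if it contains a line in a cap of the union of the others.

\begin{lemma}\label{lem:outer}
Suppose there are at least two sinks. At most two are outer, and the top row of the board drains only to outer sinks.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:caps}, an outer sink has lines beyond those of all other sinks in two of the four directions. If the top row drains to $K$, then it belongs to no other sink, so it lies in a cap of their union. By the same lemma $K$ is outer.
\end{proof}

The \emph{core} of a line consists of its cells that are not ends of the perpendicular line. It is an interval, since it is cut out by the two neighboring parallel lines. A line of one sink can cross a line of another only in its core.

Start a lone robot at a corner of a sink $K$ and tilt it along its row. Each time it stops, it turns onto the perpendicular line, at a cell outside that line's core. Tilt it to an end other than its present cell, chosen so that the leg covers the core. When it first turns onto a line it has used, send it to the same end as before. This closes a route, which we call the \emph{circuit} of $K$.

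The legs of the circuit have positive length and lie on distinct lines of $K$. All but at most one cover their cores. The highest and lowest horizontal legs and the leftmost and rightmost vertical legs are the four \emph{extreme legs}. The circuit visits each cell of an extreme leg only once.

\begin{lemma}\label{lem:cross}
Let $K$ and $K'$ be distinct sinks.
\begin{enumerate}
\item[(a)] A line of $K'$ passes through an interior cell of an extreme leg of $K$.
\item[(b)] If $K$ is not outer, then some extreme leg of $K$ has two adjacent cells whose perpendicular lines drain to the same outer sink.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The highest leg begins at the top of a column. By Lemma~\ref{lem:top}, every column that meets the bottom cap of $K'$ extends above that cap. So if the highest leg is in a cap of $K'$, it is in the top cap. The same holds in each direction. By Lemma~\ref{lem:caps}, at least two extreme legs therefore lie on lines crossed by $K'$. One of them covers its core, and so contains the crossing. The crossing is interior, since both lines through an end of a leg are in $K$.

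(b) By Lemma~\ref{lem:caps}, every line of $K$ is crossed by another sink, so it has a nonempty core. Choose an extreme leg such that both it and the next leg cover their cores. By symmetry, let it be the highest leg, running east at height $y$ from column $e$ to column $f$.

Column $e$ has its top at height $y$, while the columns through the core of the leg reach higher. Column $f+1$ has no cell at height $y$. It borders the core of column $f$, which is below $y$, so it lies entirely below $y$. Hence all columns reaching above $y$ lie between $e$ and $f$ inclusive. Two adjacent ones end on the top row of the board, and Lemma~\ref{lem:outer} applies.
\end{proof}

\subsection{Moving Among Other Robots}

A robot is \emph{settled} in a sink if it stands on a corner of that sink. It then drains to no other sink.

\begin{lemma}\label{lem:gather}
If $j$ robots drain to a line $\ell$ with at least $j$ cells, then $j$ robots can be brought onto $\ell$. Every robot that is moved drained to $\ell$ and finishes on $\ell$.
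\end{lemma}
\begin{proof}
While $\ell$ holds fewer than $j$ robots, take a route with the fewest legs from a robot off $\ell$ to a cell of $\ell$. Among the robots on the route that are off $\ell$, send the last one along the rest of it. Each leg meets $\ell$ in at most one cell. Since $\ell$ is not full, that cell can be vacated beforehand by tilts along $\ell$.
\end{proof}

\begin{lemma}\label{lem:settle}
Suppose an unsettled robot drains to a sink $K$ that has an empty corner. Then the number of robots settled in $K$ can be increased by one, moving only one unsettled robot and robots settled in $K$.
\end{lemma}
\begin{proof}
Take a route with the fewest legs from that robot to an empty corner of $K$. Let $r$ be the last unsettled robot on it. The robots after $r$ are settled and drain to $K$, so they stand on corners of $K$. A corner cannot be interior to a leg. Move the last robot to the end of the route, the one before it to the cell just vacated, and so on back to $r$.
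\end{proof}

The next lemma adapts the familiar way in which two robots leapfrog around a rectangle.

\begin{lemma}\label{lem:leap}
Suppose all robots are settled, at least two of them in $K$. Then any two adjacent cells of an extreme leg of $K$ can be occupied. Only robots settled in $K$ are moved, and they finish on lines of $K$.
\end{lemma}
\begin{proof}
Bring two robots onto the line of the leg by Lemma~\ref{lem:gather}, and tilt them onto the last two cells of the leg. Now suppose a cell $v$ of the leg and its successor are occupied, and its predecessor on the leg is empty. Follow the circuit from the successor around to the predecessor. This walk avoids $v$. The last robot on it can follow the rest of it and stop on the predecessor. Repeating this moves the occupied pair back along the whole leg. Robots settled in other sinks lie on no line of $K$, so they take no part.
\end{proof}

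\begin{lemma}\label{lem:seed}
Let $m,m'$ be neighboring parallel lines that contain a square at an end of $m$. If $m$ holds at least three robots and $m\cup m'$ holds at least four, then that square can be filled.
\end{lemma}
\begin{proof}
Let $m$ and $m'$ be columns $0$ and $1$, with the square at the bottom cell $(0,0)$ of $m$. If $(1,0)$ is empty, we can fill it from $m$ as follows. Tilt the lowest robot of $m$ south and then east, tilt the next one south, and tilt the first one west.

If $m'$ holds no robot, do this once. Now $m$ holds at least three robots and $m'$ at least one. Tilt the highest robot of $m'$ north, and fill $(1,0)$ if it is empty. Finally tilt south the lowest robot of $m'$ above $(1,0)$ and the two lowest robots of $m$.
\end{proof}

\begin{lemma}\label{lem:four}
If four robots drain to one sink $K$, then some square can be filled.
\end{lemma}
\begin{proof}
If a line of $K$ has at least four cells, use Lemmas~\ref{lem:gather} and~\ref{lem:seed}. So assume that all have at most three. By Lemma~\ref{lem:top}, a row above the highest row of $K$ would have only one cell. Hence $K$ contains the top row of the board. Say it runs from $(-w,0)$ to $c=(0,0)$.

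If column $1$ exists, it shares two rows with column $0$. These must be rows $-1$ and $-2$, and then row $-2$ is in $K$. The same holds for columns $-w-1$ and $-w$. As row $-2$ would then be too long, columns $1$ and $-w-1$ cannot both exist. By symmetry assume that column $0$ is the rightmost.

The tops of the columns are now nondecreasing from left to right, so every cell other than $c$ has a cell to its north or east. Tilt robots north and east until none can move. The occupied set is then closed under north and east steps.

Suppose some robot has two negative coordinates. North and east steps take it to a cell of row $-1$ or column $-1$ with negative coordinates, and from there straight to $(-1,-1)$. So the square at $c$ is full. Otherwise the robots form two runs from $c$, along its row and its column. The longer run has at least three robots, and Lemma~\ref{lem:seed} applies to its line.
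\end{proof}

\subsection{Relocation is in P}

\begin{lemma}\label{lem:main}
If there are at least four robots, and two of them drain to a common line, then some square can be filled.
\end{lemma}
\begin{proof}
Suppose not. By Lemma~\ref{lem:four}, at most three robots drain to any one sink in any reachable configuration. Since each sink has at least four corners, the empty corner required by Lemma~\ref{lem:settle} is always available.

The two given robots drain to a common sink. Settle robots there for as long as an unsettled robot drains to it, and then settle the others. We obtain a \emph{paired} configuration: all robots are settled, and some sink holds at least two. We make two observations about reachable paired configurations.

\emph{A sink $K$ with at least two robots can pass one to any other sink $K'$, with all other counts unchanged.} By Lemmas~\ref{lem:cross}(a) and~\ref{lem:leap}, we can put a robot of $K$ on a line of $K'$. Apply Lemma~\ref{lem:settle} once for $K'$. The remaining unsettled robots are still on lines of $K$, so we can settle them in $K$.

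\emph{No two sinks $K,K'$ both hold at least two robots.} Otherwise let the line $m$ of $K'$ cross an extreme leg of $K$ as in Lemma~\ref{lem:cross}(a). The crossing is not an end of $m$, so $m$ has at least three cells. Choose a neighboring line $m'$ that forms a square with $m$ at an end of $m$. By Lemma~\ref{lem:leap}, put robots of $K$ on the cells where the leg meets $m$ and $m'$. The robot on $m$ and two robots settled in $K'$ drain to $K'$, so the robot on $m'$ does not. Lemma~\ref{lem:gather} therefore brings three robots onto $m$ without moving it. Then Lemma~\ref{lem:seed} fills a square, a contradiction.

If a sink held three robots, it could pass one to the sink of a fourth robot, contrary to the second observation. So in every reachable paired configuration, one sink holds two robots and at least two other sinks hold one each.

Choose such a configuration with as few occupied non-outer sinks as possible. By Lemma~\ref{lem:outer}, some occupied sink $K$ is not outer. By the first observation we may assume that $K$ holds the pair, without changing which sinks are occupied. By Lemmas~\ref{lem:cross}(b) and~\ref{lem:leap}, we can make both of its robots drain to one outer sink. Settle them both there. The new configuration is paired and has fewer occupied non-outer sinks, a contradiction.
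\end{proof}

\begin{theorem}\label{thm:convex}
Consider a 2-connected convex board with at least four robots and at least one empty cell. If no two robots drain to a common line, then no robot ever blocks another, and each reaches exactly the cells it would reach alone. Otherwise every robot can be brought to every cell.
\end{theorem}
\begin{proof}
In the first case, induction on the tilts shows that both lines through a robot's cell are always lines to which it drained at the start. So two robots never share a line. The second case follows from Lemma~\ref{lem:main} and Theorem~\ref{thm:square}.
\end{proof}

\begin{corollary}\label{cor:P}
Relocation on a 2-connected convex board with $n$ cells can be decided in $O(n^3)$ time, and in $O(n)$ time if there are at least four robots.
\end{corollary}
\begin{proof}
With no empty cell, nothing moves. With at most three robots, search the $O(n^3)$ configurations. Otherwise search the digraph of lines from each robot in turn, and answer yes if two searches meet. If none meet, answer yes exactly when the goal is the given robot's own cell or an end of a line to which it drains.
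\end{proof}

\section{Conclusion}

We showed that Ricochet Robots needs no holes to be PSPACE-complete: a floor and a ceiling of varying height are enough. On 2-connected convex boards, relocation with four or more robots is decided by the motion of single robots.

The all-or-nothing law fails without 2-connectivity, as a board with one row shows. It also fails for two robots, which cannot reach the center of a $3\times3$ board from its corners. Does it hold for three robots? Is relocation in P on all convex boards, and what is its complexity on 2-connected monotone boards?

\end{document}
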